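\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[noadjust]{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\DeclareMathOperator{\interior}{int}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\Lag}{\mathcal{L}}

\title{\LARGE \bf
Penalty Proof of Dual Equivalence for Bilevel Programs with a Convex Lower Level
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A bilevel program with a convex lower level can be written as a single-level problem by means of a dual function. Ouattara and Aswani did so with a dual in which the Lagrangian is minimized over a compact set, and their approach rests on the theorem that this dual has the same maximum and the same maximizers as the Lagrangian dual. We give a short proof of that theorem under its original hypotheses. At a dual maximizer, we add a quadratic penalty to the Lagrangian and minimize once. Any constraint violation at the resulting point could be added to the multiplier to increase the dual, so there is none, and the theorem follows. The proof needs no separation theorem, multiplier rule, strong duality, or limit of penalty parameters. A variant of the same step gives strong duality, and we finish with brief proofs of the differentiability and constraint qualification theorems for the reformulation.
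\end{abstract}

\section{Introduction}

In a bilevel program, one decision maker optimizes while anticipating the optimal response of another. With upper-level variables $x\in\mathbb{R}^n$ and lower-level variables $y\in\mathbb{R}^m$, the optimistic version reads
\begin{equation*}\tag*{\hbox{$\mathsf{BLP}$}}
\begin{aligned}
\min_{x,y}\ & F(x,y)\\
\text{s.t. } & G(x) \leq 0\\
& y \in \arg\min_z \{f(x,z)\ |\ g(x,z) \leq 0\}
\end{aligned}
\end{equation*}
where $G$ and $g$ may have several components. Inverse optimization \cite{aswani2015} and Stackelberg routing \cite{ouattara2016} lead to problems of this form.

When the lower level is convex, optimality of $y$ can be expressed by comparing $f(x,y)$ with a dual function. The Lagrangian dual was used for this purpose in \cite{aswani2015}, and the Wolfe and Mond--Weir duals in \cite{li2023wolfe,li2023mond}. Since the Lagrangian dual can take the value $-\infty$, Ouattara and Aswani \cite{ouattara2016} minimized the Lagrangian only over a compact convex set $Y$ with every feasible point in its interior. Their central result \cite[Theorem 1]{ouattara2016} is that this changes neither the dual optimal value nor the set of dual solutions. Our aim is a simpler proof of this result.

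\subsection{Existing Proof Approaches}

The proof in \cite{ouattara2016} attaches a generalized Lagrangian to each of the two duals. It then moves between their saddle points using normal cones and the duality theory of \cite[Theorem 11.50, Corollary 11.51]{rockafellar2009}.

A shorter derivation is to quote strong duality under Slater's condition and note that a local minimum of a convex function is global. This leaves the main work to the quoted theorem. That theorem is usually proved by separating two convex sets and showing that the hyperplane is not vertical \cite[Section 5.3.2]{boyd2004}, or by deducing it from the \textsf{KKT} theorem \cite[Section 6.4.2]{deloera2017}. One can also start from a dual maximizer and use the formula for the subdifferential of the dual function \cite[Chapter XII]{hiriart1993}, which must then be proved.

Penalty proofs of multiplier rules \cite{mcshane1973,bertsekas2002,haeser2026} avoid separation. They start from a primal solution, send a penalty parameter to infinity, and extract a convergent subsequence of approximate multipliers.

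\subsection{Penalty-Based Proof Approach}

We apply the penalty at a dual solution, where a single minimization suffices. Compactness of $Y$ and a Slater point give a maximizer $\lambda$ of the restricted dual. The theorem follows if some minimizer over $Y$ of the Lagrangian at $\lambda$ is feasible, because that point is then interior to $Y$. We find one by penalizing infeasibility quadratically: if the penalized minimizer has violation $u$, then replacing $\lambda$ by $\lambda+u$ raises the dual by at least $\|u\|^2$, and so $u=0$. The only tools are the Weierstrass theorem and the gradient inequality for convex functions.

This step is a one-sided form of the multiplier update of Hestenes \cite{hestenes1969} and Powell \cite{powell1969}. The update for inequality constraints and its ascent property come from Rockafellar's work \cite{rockafellar1973,rockafellar1976}, which is the closest source for our argument. The bound on multipliers from a Slater point is also classical \cite{uzawa1958}. What we contribute is the observation that one such step proves the theorem of \cite{ouattara2016} with no duality theory. None of the theorem statements below is new.

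\subsection{Outline}

Section \ref{section:prelim} collects notation, two elementary lemmas, and the assumptions. Section \ref{section:cldf} proves the main result, Theorem \ref{thm:main}, which depends only on Lemma \ref{lemma:grad}. It then treats strong duality and differentiability. Section \ref{section:dbref} applies these results to the single-level reformulation. Theorems 1--3 carry the same numbers as in \cite{ouattara2016}.

\section{Preliminaries}
\label{section:prelim}

\subsection{Notation}

The norm $\|\cdot\|$ is Euclidean, vector inequalities are componentwise, and $\mathbf{1}$ is the vector of ones. The vector $a_+$ has components $\max\{a_i,0\}$. The function $a\mapsto\frac12\|a_+\|^2$ is differentiable with gradient $a_+$, and $a_+\T a=\|a_+\|^2$.

Subgradients enter only in the constraint qualification. For a continuous function $c$, we call $v$ a regular subgradient at $q$ if $c(q')\geq c(q)+v\T(q'-q)+o(\|q'-q\|)$. The set $\partial c(q)$ consists of the limits of regular subgradients at points tending to $q$ \cite{rockafellar2009}. Following \cite{ouattara2016}, a system $c_j\leq0$ satisfies the Mangasarian--Fromovitz constraint qualification (\textsf{MFCQ}) at a feasible $q$ if some $d$ has $v\T d<0$ for every active $j$ and every $v\in\partial c_j(q)$.

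\subsection{Technical Results}

Both lemmas are standard. The first lets us trade one objective for another with the same gradient.

\begin{lemma}
\label{lemma:grad}
Let $Y\subseteq\mathbb{R}^m$ be convex, and let $P,Q:\mathbb{R}^m\to\mathbb{R}$ be differentiable with $Q$ convex. If $y$ minimizes $P$ over $Y$ and $\nabla P(y)=\nabla Q(y)$, then $y$ minimizes $Q$ over $Y$. If also $y\in\interior(Y)$, then $y$ minimizes $Q$ over $\mathbb{R}^m$.
\end{lemma}

\begin{proof}
For $z\in Y$, differentiating $P$ along the segment from $y$ to $z$ gives $\nabla P(y)\T(z-y)\geq0$. If $y$ is interior, then $\nabla P(y)=0$ and this holds for all $z\in\mathbb{R}^m$. In either case $Q(z)\geq Q(y)+\nabla Q(y)\T(z-y)\geq Q(y)$.
\end{proof}

The second is needed only for Theorem \ref{thm:mfcq}.

\begin{lemma}
\label{lemma:sub}
Let $c(x,w)$ be locally Lipschitz, and convex in $w$ for each $x$. If $K$ is a Lipschitz constant near $(x,w)$, then every $v=(v_x,v_w)\in\partial c(x,w)$ satisfies $\|v\|\leq K$ and $v_w\T(\overline{w}-w)\leq c(x,\overline{w})-c(x,w)$ for all $\overline{w}$.
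\end{lemma}

\begin{proof}
A regular subgradient $v$ at $q=(x,w)$ satisfies $v\T e\leq\liminf_{t\downarrow0}[c(q+te)-c(q)]/t$ for every $e$. Taking $e=v$ gives the first bound. Taking $e=(0,\overline{w}-w)$ and using convexity gives the second. The same bounds hold for regular subgradients at nearby points, and they pass to the limit because $c$ is continuous.
\end{proof}

\subsection{Assumptions}

Put $X=\{x:G(x)\leq0\}$. For $x\in X$, let $\varphi(x)$ be the optimal value of the lower level and $s(x)$ its solution set. We use the hypotheses of \cite{ouattara2016} with their original labels. Three concern the lower level.\vspace{0.5em}

\noindent\textbf{A1. } The function $f$ and each component of $g$ are of class $\mathcal{C}^2$, and they are convex in $y$ for every $x$.\vspace{0.5em}

\noindent\textbf{A2. } The set $Y$ is compact and convex, and $y\in\interior(Y)$ whenever $g(x,y)\leq0$ for some $x\in X$.\vspace{0.5em}

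\noindent\textbf{R1. } Every $x\in X$ admits a Slater point, that is, a point $\hat{y}$ with $g(x,\hat{y})<0$.\vspace{0.5em}

\noindent Two more concern the upper level and appear only in Theorem \ref{thm:mfcq}.\vspace{0.5em}

\noindent\textbf{A3. } Both $F$ and $G$ are of class $\mathcal{C}^2$.\vspace{0.5em}

\noindent\textbf{R2. } The system $G(x)\leq0$ satisfies \textsf{MFCQ} at every point of $X$, and $X$ is nonempty and compact.

\section{Constrained Lagrangian Dual Function}
\label{section:cldf}

\subsection{Definition and Solution Properties}

Let $\Lag(x,y,\lambda)=f(x,y)+\lambda\T g(x,y)$. The Lagrangian dual function and the constrained dual function of \cite{ouattara2016} are
\begin{equation}
\psi(\lambda,x)=\inf_{y\in\mathbb{R}^m}\Lag(x,y,\lambda),\quad
h(\lambda,x)=\min_{y\in Y}\Lag(x,y,\lambda).
\end{equation}
In this subsection $x\in X$ is fixed and omitted from the notation.

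\begin{theorem}
\label{thm:main}
Assume $\mathbf{A1},\mathbf{A2},\mathbf{R1}$. Then $\arg\max_{\lambda\geq0}\psi(\lambda)$ is nonempty and compact, and
\begin{align*}
\textstyle\max_{\lambda\geq0}h(\lambda)&=\textstyle\max_{\lambda\geq0}\psi(\lambda),\\
\textstyle\arg\max_{\lambda\geq0}h(\lambda)&=\textstyle\arg\max_{\lambda\geq0}\psi(\lambda).
\end{align*}
\end{theorem}

\begin{proof}
A Slater point $\hat{y}$ lies in $Y$, so $h(\lambda)\leq f(\hat{y})+\lambda\T g(\hat{y})$, which tends to $-\infty$ as $\|\lambda\|\to\infty$ with $\lambda\geq0$. Also $h$ is finite and upper semicontinuous, being a minimum of affine functions. Hence $M=\arg\max_{\lambda\geq0}h(\lambda)$ is nonempty and compact.

Take any $\lambda\in M$. Let $y$ minimize
\begin{equation}
\label{eqn:penalty}
P(z)=\Lag(z,\lambda)+\tfrac12\|g(z)_+\|^2
\end{equation}
over the compact set $Y$, and put $u=g(y)_+$. At $y$, the function $P$ has the same gradient as the convex function $\Lag(\cdot,\lambda+u)$. By Lemma \ref{lemma:grad}, $y$ minimizes the latter over $Y$, and so
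\begin{equation}
\label{eqn:ascent}
h(\lambda+u)=\Lag(y,\lambda)+u\T g(y)\geq h(\lambda)+\|u\|^2.
\end{equation}
Since $\lambda\in M$ and $\lambda+u\geq0$, this forces $u=0$. Thus $y$ is feasible, and $y\in\interior(Y)$ by \textbf{A2}. Lemma \ref{lemma:grad} now shows that $y$ minimizes $\Lag(\cdot,\lambda)$ over $\mathbb{R}^m$, so $\psi(\lambda)=h(\lambda)$.

We have $\psi\leq h$ everywhere, with equality on $M$. Therefore $\psi$ equals the maximum of $h$ on $M$, and it is strictly smaller at every other $\lambda\geq0$.
\end{proof}

The proof uses only first derivatives in $y$, and it never refers to a solution of the lower level. The instance from \cite[Example 2]{ouattara2016} shows what the penalty does and where \textbf{A2} enters.

\begin{example}
Take $f(y)=y$, $g(y)=(-y-1,\,y-1)$, and $Y=[-2,2]$. At $\lambda=0$ the minimizer of (\ref{eqn:penalty}) is $y=-2$. Then $u=(1,0)$, and the step raises $h$ from $-2$ to its maximum $-1$. At $\lambda=(1,0)$ the Lagrangian is constant, so some of its minimizers over $Y$ are infeasible. The penalty discards exactly those.

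Now shrink $Y$ to $[-1,1]$, which violates \textbf{A2}. Then $\lambda=0$ maximizes $h$, and (\ref{eqn:penalty}) still yields a feasible point, $y=-1$. This point is on the boundary of $Y$, and indeed $\psi(0)=-\infty$.\hfill$\blacklozenge$
\end{example}

Theorem \ref{thm:main} did not need strong duality, but the reformulation does. It follows from the same computation once the step may also decrease multipliers, as in \cite{rockafellar1973}. This recovers \cite[Corollary 1]{ouattara2016}.

\begin{proposition}
\label{prop:strong}
Assume $\mathbf{A1},\mathbf{A2},\mathbf{R1}$, and let $\lambda$ maximize $h$ over the nonnegative orthant. Then $s(x)\neq\emptyset$ and $h(\lambda)=\varphi(x)$. Moreover,
\begin{equation}
\label{eqn:saddle}
\Lag(y^*,\nu)\leq\Lag(y^*,\lambda)=\varphi(x)\leq\Lag(z,\lambda)
\end{equation}
for all $y^*\in s(x)$, $\nu\geq0$, and $z\in\mathbb{R}^m$.
\end{proposition}

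\begin{proof}
Let $y$ minimize $f(z)+\frac12\|(\lambda+g(z))_+\|^2$ over $Y$, and define $u$ by $\lambda+u=(\lambda+g(y))_+$. Then $u_i=\max\{g_i(y),-\lambda_i\}$. Either $u_i=g_i(y)$ or $g_i(y)<u_i\leq0$, and so $u\T g(y)\geq\|u\|^2$. Lemma \ref{lemma:grad} again shows that $y$ minimizes $\Lag(\cdot,\lambda+u)$ over $Y$. Hence (\ref{eqn:ascent}) holds and $u=0$. This now means $g(y)\leq0$ and $\lambda\T g(y)=0$, so $h(\lambda)=\Lag(y,\lambda)=f(y)$.

Any feasible $z$ lies in $Y$ and has $f(z)\geq\Lag(z,\lambda)\geq h(\lambda)$. Thus $y\in s(x)$ and $h(\lambda)=\varphi(x)$. Finally, Theorem \ref{thm:main} gives $\Lag(y^*,\nu)\leq\varphi(x)=\psi(\lambda)\leq\Lag(z,\lambda)$, and choosing $\nu=\lambda$, $z=y^*$ gives the equality in (\ref{eqn:saddle}).
\end{proof}

\subsection{Differentiability}

Write $q=(\lambda,x)$ and $\ell(q,y)=\mu\|y\|^2+\Lag(x,y,\lambda)$, where $\mu\geq0$. The regularized dual of \cite{ouattara2016} is
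\begin{equation}
h_\mu(q)=\textstyle\min_{y\in Y}\ell(q,y),
\end{equation}
so that $h_\mu\geq h_0=h$. It is concave in $\lambda$, as a minimum of affine functions. It is also locally Lipschitz, because $\nabla_q\ell$ is bounded on $B\times Y$ for every ball $B$. The next result is a case of Danskin's theorem \cite{danskin1967}, and we include the usual proof for completeness.

\begin{theorem}
\label{thm:diff}
Assume $\mathbf{A1},\mathbf{A2},\mathbf{R1}$. If $\ell(\overline{q},\cdot)$ has a unique minimizer $\overline{y}$ over $Y$, then $h_\mu$ is differentiable at $\overline{q}$, with $\nabla h_\mu(\overline{q})=\nabla_q\ell(\overline{q},\overline{y})$.
\end{theorem}

\begin{proof}
Choose a minimizer $y_q$ of $\ell(q,\cdot)$ over $Y$. As $q\to\overline{q}$, each cluster point of $y_q$ minimizes $\ell(\overline{q},\cdot)$ over $Y$, so $y_q\to\overline{y}$ by compactness. Now
\begin{equation*}
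\ell(q,y_q)-\ell(\overline{q},y_q)\leq h_\mu(q)-h_\mu(\overline{q})\leq\ell(q,\overline{y})-\ell(\overline{q},\overline{y}).
\end{equation*}
By the mean value theorem and continuity of $\nabla_q\ell$, both bounds equal $\nabla_q\ell(\overline{q},\overline{y})\T(q-\overline{q})+o(\|q-\overline{q}\|)$.
\end{proof}

The minimizer is unique whenever $\lambda\geq0$ and $\mu>0$, since $\ell$ is then strictly convex in $y$.

\section{Duality-Based Reformulation}
\label{section:dbref}

\subsection{Definition}

For $\epsilon\geq0$, the relaxed program $\mathsf{BLP}(\epsilon)$ minimizes $F(x,y)$ subject to $x\in X$, $g(x,y)\leq\epsilon$, and $f(x,y)\leq\varphi(x)+\epsilon$. In particular, $\mathsf{BLP}(0)$ is $\mathsf{BLP}$. The reformulation of \cite{ouattara2016} is
\begin{equation*}\tag*{\hbox{$\mathsf{DBP}(\epsilon,\mu)$}}
\begin{aligned}
\min_{x,y,\lambda}\ & F(x,y)\\
\text{s.t. } & G(x)\leq0,\quad g(x,y)\leq\epsilon,\quad\lambda\geq0\\
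& f(x,y)-h_\mu(\lambda,x)\leq\epsilon
\end{aligned}
\end{equation*}

\begin{corollary}
Assume $\mathbf{A1},\mathbf{A2},\mathbf{R1}$. A pair $(x,y)$ is feasible (respectively, globally optimal) for $\mathsf{BLP}(\epsilon)$ exactly when it extends to a triple $(x,y,\lambda)$ that is feasible (respectively, globally optimal) for $\mathsf{DBP}(\epsilon,0)$.
\end{corollary}

\begin{proof}
For $x\in X$, Proposition \ref{prop:strong} gives $\varphi(x)=\max_{\lambda\geq0}h(\lambda,x)$. So $f(x,y)\leq\varphi(x)+\epsilon$ holds exactly when $f(x,y)\leq h(\lambda,x)+\epsilon$ for some $\lambda\geq0$. The objective is the same in both problems and does not involve $\lambda$.
\end{proof}

\subsection{Constraint Qualification}

The proof of the next result in \cite{ouattara2016} distinguishes two cases and assembles a direction from several pieces. We keep its idea of moving toward a primal-dual solution. Aiming at one point that satisfies all the convex constraints strictly makes the cases unnecessary.

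\begin{theorem}
\label{thm:mfcq}
Assume $\mathbf{A1}$--$\mathbf{A3},\mathbf{R1},\mathbf{R2}$, and let $\epsilon>0$ and $\mu\geq0$. Then $\mathsf{MFCQ}$ holds at every feasible point of $\mathsf{DBP}(\epsilon,\mu)$.
\end{theorem}

\begin{proof}
Put $w=(y,\lambda)$, and write the constraints other than $G(x)\leq0$ as $c_j(x,w)\leq0$. Each $c_j$ is locally Lipschitz and convex in $w$. Fix a feasible $(x,w)$, and let $K$ be a Lipschitz constant for all the $c_j$ near it.

Proposition \ref{prop:strong} supplies $y^*\in s(x)$ and $\lambda^*\geq0$ with $f(x,y^*)=h(\lambda^*,x)\leq h_\mu(\lambda^*,x)$. Since $\epsilon>0$ and $h_\mu$ is continuous, the point $\overline{w}=(y^*,\lambda^*+t\mathbf{1})$ has $c_j(x,\overline{w})<0$ for all $j$ when $t>0$ is small.

Let $d_x$ be an \textsf{MFCQ} direction for $G$ at $x$, and set $d=(\gamma d_x,\overline{w}-w)$ with $\gamma>0$. Each active $G_i$ has a negative derivative along $d$. For an active $c_j$ and any $v\in\partial c_j(x,w)$, Lemma \ref{lemma:sub} gives
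\begin{equation*}
v\T d\leq\gamma K\|d_x\|+c_j(x,\overline{w}).
\end{equation*}
The right side is negative for all $j$ once $\gamma$ is small.
\end{proof}

\section{Conclusion}

One penalized minimization at a dual maximizer shows that the constrained dual of Ouattara and Aswani has the same maximum and maximizers as the Lagrangian dual. A variant of that step gives strong duality, from which the global equivalence of their reformulation and its constraint qualification follow in a few lines. We have not revisited their results on local minimizers, consistency of approximation, or computation.

\end{document}
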